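# The Price of Batch Feature Acquisition under Latent Variable Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential acquisition policy sees each feature before choosing the next. A batch policy must order many features at once. We study how many more features the batch policy needs. We assume a known generator in which the label and the finite-valued features are conditionally independent given a latent variable, with otherwise arbitrary noise. The goal is to match the best policy with $q$ sequential queries, up to an additive $\varepsilon$ in a loss bounded by one.

For $K$ latent states and fixed small $\varepsilon$, one batch of $O(Kq)$ features always suffices, and this order is necessary in the worst case. With $r$ batches, the worst-case requirement is $K^{1/r}q$, up to a factor polynomial in $r$, $1/\varepsilon$ and $\log K$. The $r$-batch bound is attained by a layered greedy algorithm that uses neither the loss nor the competing policy. It extends to continuous latent variables: if the features carry $H$ nats about the latent variable, a budget overhead of $e^{O(H/(\varepsilon r))}\operatorname{poly}(H,r,1/\varepsilon)$ suffices, and the exponent is optimal up to a constant factor. None of the bounds depends on the number of features, the alphabet sizes or the noise level.

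## 1 Introduction

When laboratory results take days to arrive, a doctor cannot wait for one test before ordering another. Asgaonkar, Jain and De (2023) formulated this problem as *feature acquisition in batch*. Their method routes an instance to a bucket, queries that bucket's feature subset, and draws further features from a variational autoencoder. It orders a second batch if the classifier remains uncertain.

Their experiments indicate that batching can compete with sequential acquisition. Their guarantee, however, compares one feature subset with other subsets. It leaves open the question that decides whether batching is worthwhile:

> How large must one, two or $r$ batches be to predict as well as the best sequential policy?

### 1.1 Prior work and its limitations

The closest result is due to Ghuge, Gupta and Nagarajan (2021). They study covering problems whose joint outcome distribution is supported on $s$ scenarios. Up to factors polynomial in $r$ and logarithmic in the problem parameters, $r$ rounds cost $s^{1/r}$ times as much as full adaptivity. This addresses features that are deterministic functions of a latent state. For $n$ noisy features, $s$ can be exponential in $n$ even with two latent states.

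Guarantees that allow noise have mostly concerned sequential algorithms, and they depend on a separation or noise parameter (Chen et al. 2015; Chen, Hassani and Krause 2016; Gan, Jia and Li 2021). We know of no earlier bound for a fixed number of batches that holds for arbitrary conditionally independent noise and has an overhead independent of $n$ and $q$. Appendix B discusses further work and the origins of our tools.

### 1.2 Our contributions

**The trade-off between batches and queries.** For $K$ latent states, the worst-case budget overhead of $r$ batches is $K^{1/r}$, up to a factor polynomial in $r$, $1/\varepsilon$ and $\log K$ (Theorems 1 and 3). Thus arbitrary noise leaves the noiseless exponent unchanged.

**A bound governed by what the competitor learns.** Theorem 1 applies to any latent space. Its exponential factor involves only the information gathered by the competing policy. The information in the full feature vector enters polynomially.

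**The exact order for one batch.** For $r=1$ and fixed $\varepsilon$, we remove every logarithmic factor (Theorem 2). One set of $O(Kq)$ features serves all instances with the same observed set. Any sequential policy can then be run with generated values in place of the features outside the batch.

## 2 Problem formulation

**Notations and problem setup.** A *generator* consists of a latent variable $Z$ and features $X=(X_1,\dots,X_n)$ with finite alphabets. Given $Z=z$, the features are independent with laws $p_i(\cdot\mid z)$, and the label is independent of them. This covers latent class models, naive Bayes models and variational autoencoders with factorized discrete decoders. We call the mutual information $I(Z;X)$ the *rate* of the generator. With $K$ latent states it is at most $\log K$.

The loss takes values in $[0,1]$, and *risk* means expected loss. Risk depends only on the joint law of $Z$ and the prediction.

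We write $X_A$ for the features indexed by $A$, and $h^2(P,P')=\frac12\|\sqrt P-\sqrt{P'}\|_2^2$. We use the standard inequalities
$$h^2\le \mathrm{TV}\le\sqrt2\,h,\qquad 2h^2\le \mathrm{KL},\qquad 2\,\mathrm{TV}^2\le \mathrm{KL}.$$
Logarithms are natural unless marked otherwise. The letter $C$ denotes an absolute constant that may change between occurrences.

**High level objective.** A *$q$-query policy* adaptively queries at most $q$ distinct features $i_1,i_2,\dots$ and then predicts. It may use a random seed independent of the instance. Its transcript $T_t$ contains the seed and the first $t$ queries and answers. We pad short runs with a constant dummy feature and put $T=T_q$.

An *$r$-batch policy* queries $r$ sets of features, each chosen using the answers to the earlier sets. If some features $X_O$ are observed at the outset, we condition on them. This gives another generator of the same form.

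**Problem statement.** The *overhead* of $r$ batches at accuracy $\varepsilon$ is the smallest $c$ such that some $r$-batch policy with at most $cq$ queries has risk within $\varepsilon$ of the best $q$-query policy. We seek its worst-case value.

**Bottlenecks.** Noise creates three obstacles.

*(1) Large decision trees.* Without noise, a tree over $K$ states needs at most $K-1$ internal nodes, so one batch can query them all. With noise, the number of useful nodes is not bounded in terms of $K$.

*(2) Shared noise.* A feature cannot be measured twice with fresh noise. The competitor's choices are therefore correlated with the uncertainty that a batch leaves behind. For example, one feature may reveal a random pair of states containing $Z$, after which the competitor queries a feature dedicated to that pair.

*(3) Unobservable progress.* The same answer can be strong evidence for one state and say nothing about another. We cannot simply cut the competitor into $r$ pieces at observable times.

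## 3 Proposed approach

### 3.1 Measuring what a policy learns

We replace the size of a decision tree by the advantage that knowing $Z$ gives in forecasting its answers. A *forecaster* specifies a law $Q_t(\cdot\mid T_{t-1})$ for each answer, without access to $Z$.

**Definition 1.** A policy is *$(M,\delta)$-predictable* if some forecaster satisfies
$$\Pr\Big(\max_{t\le q}R_t>M\Big)\le\delta,\qquad R_t=\prod_{s\le t}\frac{p_{i_s}(X_{i_s}\mid Z)}{Q_s(X_{i_s}\mid T_{s-1})}.$$

**Proposition 1.** With $K$ latent states, every policy is $(K,0)$-predictable. In any generator, every policy is $\big(e^{(I(Z;T)+1)/\delta},\delta\big)$-predictable for every $\delta\in(0,1)$.

Note that $I(Z;T)\le I(Z;X)$, and the former can be much smaller.

### 3.2 Acquisition and inference algorithm

Each batch consists of $m$ disjoint layers. A layer is chosen greedily for information about $Z$, *ignoring the other layers of that batch*.

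> **Algorithm 1: Layered batch acquisition**
>
> **Require:** a generator and integers $r,m,N$.
>
> 1. Repeat $r$ times:
>    1. Condition the generator on all acquired values. Let $\mathcal R$ be the set of remaining features.
>    2. For $j=1,\dots,m$, start with $A_j=\emptyset$. Until $|A_j|=N$ or $\mathcal R$ is empty, move a feature maximizing $I(Z;X_i\mid X_{A_j})$ from $\mathcal R$ to $A_j$.
>    3. Query $A=A_1\cup\dots\cup A_m$ in one batch.
> 2. Return a prediction of minimum posterior expected loss.

The layers address bottleneck (2). Every competitor takes little information from some layer, so it can be modified to avoid that layer. Given $Z$, the layer is then independent of the competitor's path. We use it to generate the answers missing from the batch.

For bottleneck (3), we show that these generated answers are accurate until $R_t$ crosses a threshold $\Lambda$. The crossing time depends on $Z$, but the algorithm never needs to detect it. The remaining queries become predictable at a level of roughly $M/\Lambda$, and the argument can be repeated.

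### 3.3 Characterization of the price of batching

**Theorem 1 (Any number of batches).** Let $q,r\ge1$ be integers, $M\ge1$ and $\varepsilon\in(0,1)$. Suppose the generator has rate at most $H$, where $H\ge1$. There are $m,N$, depending only on these parameters, with
$$mN\le C\,q\,M^{1/r}H^2\,(r/\varepsilon)^8\log(2Mr/\varepsilon),$$
such that the following holds. For every loss in $[0,1]$ and every $(M,\delta)$-predictable $q$-query policy $\sigma$,
$$\operatorname{risk}(\text{Algorithm 1})\le\operatorname{risk}(\sigma)+\delta+\varepsilon.$$

Proposition 1 turns this into guarantees against the optimal sequential policy.

**Corollary 1.** The overhead of $r$ batches at accuracy $\varepsilon$ is at most

1. $C\,K^{1/r}\,r^9\varepsilon^{-8}\log^3(2Kr/\varepsilon)$ for generators with $K$ latent states;
2. $e^{2(H+1)/(\varepsilon r)}\operatorname{poly}(H,r,1/\varepsilon)$ for generators of rate at most $H$, where $H\ge1$.

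For $K$ states given by explicit probability tables, the first bound is achieved in randomized polynomial time (Appendix C.3).

For one batch, a different argument gives a smaller budget and a stronger conclusion. Even a competitor that sees the whole batch gains little from $q$ further queries.

**Theorem 2 (One batch).** Suppose the generator has $K$ latent states. Fix an observed set $O$, an integer $q\ge1$ and $\varepsilon\in(0,1)$. There is a set $U$, not depending on the values $X_O$, with
$$|U|\le CKq/\varepsilon^{12}$$
and the following property. Put $A=O\cup U$. Take any policy that is given $X_A$ and makes at most $q$ further queries. Answer those queries from one sample of the generator conditioned on $X_A$. This changes the joint law of $(Z,X_A,T)$ by at most $\varepsilon$ in total variation, and hence changes the risk by at most $\varepsilon$.

The same property holds for the set obtained from $O$ by $\lceil256Kq\log K/\varepsilon^2\rceil$ greedy steps for information about $Z$.

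In the architecture of Asgaonkar, Jain and De, this says that one bucket suffices at overhead $O(K)$ when $O$ and $\varepsilon$ are fixed. The sequential policy's classifier can be kept, with generated features supplying its missing inputs.

The next result shows that the main factors in both theorems are necessary.

**Theorem 3 (Lower bound).** Let $b\ge2$, $r\ge1$ and $q\ge10(r+1)$ be integers. There is a generator with $K=2b^r$ states and a binary label on which a $q$-query policy has error at most $0.1$, while every $r$-batch policy with at most
$$\frac{bq}{50(r+1)}$$
queries has error at least $0.3$. For each $\alpha\in(0,1]$, there is also a generator of rate at most $\log2+\alpha\log(2b^r)$ on which the gap between these two classes of policies is at least $\alpha/5$.

Consequently, for fixed $\varepsilon<1/5$, the worst-case overhead of one batch is $\Theta(K)$. For each fixed $r$, it is $K^{1/r}$ up to a factor $O(\log^3K)$. In particular, a second batch reduces it from $K$ to about $\sqrt K$.

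For the rate bound, let $H\ge3$ and $\varepsilon\le1/10$. Take $\alpha=10\varepsilon$ and $b=\lfloor e^{H/(20\varepsilon r)}\rfloor$. Whenever $b\ge2$, Theorem 3 gives a generator of rate at most $H$ with overhead $\Omega(e^{H/(20\varepsilon r)}/r)$. The exponent in Corollary 1(2) is therefore optimal up to a constant factor.

## 4 Conclusion

Under a known generator with conditionally independent features, the price of batching is controlled by the latent variable. At fixed accuracy and with $K$ states, it is linear in $K$ for one batch and has exponent $1/r$ for $r$ batches, whatever the noise. The exact logarithmic factors for $r\ge2$ and the best dependence on $\varepsilon$ remain open.

# Appendix

## A Limitations

**(1)** The generator is assumed known. If the true law of the features and label is within total variation $\gamma$ of it, every risk comparison above worsens by at most $2\gamma$. We do not study how to learn the generator.

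**(2)** The constants and powers of $1/\varepsilon$ are large. The results describe worst-case scaling, and we report no experiments.

**(3)** The logarithm-free batch in Theorem 2 is an existence result, since its construction searches over sets of size $q$. For continuous latent variables, we bound queries and make no running-time claim.

## B Additional discussion of related work

**Limited adaptivity.** Agarwal, Assadi and Khanna (2019) give round–cost trade-offs for covering with independent items. Ghuge, Gupta and Nagarajan (2021) improve these and treat correlated scenarios. Their objective is expected covering cost, whereas ours is risk under a hard budget. Our lower bound is a noisy form of the familiar hidden-path construction for round lower bounds.

Chen and Krause (2013) and Esfandiari, Karbasi and Mirrokni (2021) study batching under adaptive submodularity, which risk reduction need not satisfy. Naghshvar and Javidi (2012) study adaptivity gains for repeatable tests as the error penalty grows.

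**Origins of the tools.** Diminishing information gains under conditional independence are due to Krause and Guestrin (2005). A single layer of Algorithm 1 is their greedy rule, also used in BatchBALD (Kirsch, van Amersfoort and Gal 2019). Disjoint greedy layers appear in deletion-robust submodular maximization (Bogunovic et al. 2017).

Definition 1 is a sequential relative of approximate max-information (Dwork et al. 2015). Lemma 1 is a form of the Hellinger chain rule (Jayram 2009; Foster et al. 2024). Lemma 4 uses the leverage-score identity familiar from spectral sparsification (Spielman and Srivastava 2008). We prove both lemmas in the forms needed.

## C Proofs of all technical results

### C.1 Two preliminary facts

Suppose $P_t$ is the true conditional law of the $t$-th answer in some filtration, and $P'_t$ is another law determined by the past. Select some steps, deciding about each before its answer is seen. The running product of $P'_t/P_t$, evaluated at the selected answers, is a nonnegative supermartingale starting at one. By **Ville's inequality**, it ever exceeds $1/\eta$ with probability at most $\eta$.

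**Lemma 1.** Let $P,P'$ be laws of a sequence of $q$ answers, specified by their successive conditional laws. Let $h_t^2$ be the squared Hellinger distance between the conditional laws at step $t$. Then
$$\mathrm{TV}(P,P')\le4\sqrt s,\qquad s=\mathbb E_P\min\Big\{1,\sum_th_t^2\Big\}.$$

*Proof.* Let $D_t$ be the square root of the likelihood ratio $P'/P$ of the first $t$ answers. Then $\mathbb E_P[D_t\mid\text{past}]=D_{t-1}(1-h_t^2)$.

Stop just before a step that would take $\sum_t h_t^2$ above one, or just after $D_t>2$, or at time $q$, whichever comes first. Call this time $\tau$. The stopped laws have squared Hellinger distance
$$1-\mathbb E_PD_\tau=\mathbb E_P\sum_{t\le\tau}D_{t-1}h_t^2\le2s.$$
Their total variation distance is therefore at most $2\sqrt s$, and $\mathbb E_P(D_\tau-1)^2\le4s$.

Under $P$, the first reason for stopping has probability at most $s$, and the second at most $4s$. Hence $\mathrm{TV}(P,P')=\sum(P-P')_+\le2\sqrt s+5s$. This proves the claim for $s\le1/16$, and the claim is trivial otherwise. ∎

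### C.2 Proof of Proposition 1

With $K$ states, use the Bayesian forecaster for the uniform prior. It gives every prefix at least $1/K$ times its probability under any one state. Thus $R_t\le K$.

In general, use the Bayesian forecaster for the true prior. Then $\log R_t$ is a submartingale with $\mathbb E\log R_q=I(Z;T)$, and $1/R_t$ is a supermartingale. Let $\tau$ be the first time that $R_t>M$, or $q$ if there is none. Since $(\log R)_-\le1/R$,
$$\mathbb E(\log R_\tau)_+\le I(Z;T)+1.$$
Markov's inequality completes the proof. ∎

### C.3 Proof of Theorem 1

We first analyze one round.

**Lemma 2.** Let $A=A_1\cup\dots\cup A_m$ be one batch of Algorithm 1 in a generator of rate at most $H$, where $H\ge0$. Let $\sigma$ be an $(M,\delta)$-predictable $q$-query policy, with $M\ge1$. For $\Lambda\ge1$ and $\eta\in(0,1)$, put
$$\Delta=2\sqrt{H/m}+8\sqrt{\Lambda qH/N}+5\eta,\qquad L=\lceil\log_2(M/\eta^2)\rceil.$$

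**(a)** If $\Lambda\ge M/\eta$, some randomized prediction based only on $X_A$ has risk at most $\operatorname{risk}(\sigma)+\delta+\Delta$.

**(b)** For any $\Lambda$, there is a policy that is given $X_A$, makes at most $q$ queries outside $A$, and has risk at most $\operatorname{risk}(\sigma)+\Delta$. It has a forecaster, also given $X_A$, whose ratio ever exceeds
$$M^+=\max\Big\{\frac2\eta,\ \frac{4(L+1)M}{\eta^4\Lambda}\Big\}$$
with probability at most $\delta+\Delta$. The risk and the probability are averaged over $X_A$.

*Proof.*

**Step 1: make the policy avoid one layer.** Let $B_t^0$ be the law of the $t$-th answer of $\sigma$ given $T_{t-1}$. By the chain rule,
$$\sum_t\mathbb E\,\mathrm{KL}\big(p_{i_t}(\cdot\mid Z)\,\|\,B_t^0\big)=I(Z;T)\le H.$$
The layers are disjoint, so the queries in some layer $A_j$ contribute at most $H/m$ to this sum.

Modify $\sigma$ so that, whenever it would query $A_j$, it draws the answer from $B_t^0$ instead. The relative entropy from the original law of $(Z,T)$ to the modified law is exactly that contribution. Their total variation distance is thus at most $a:=\sqrt{H/m}$.

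Under the original policy, Ville's inequality shows that deleting the factors belonging to $A_j$ increases $R_t$ by at most a factor $1/\eta$, for all $t$, except with probability $\eta$. This event is determined by $(Z,T)$.

Absorb the simulated answers' randomness into the seed. We obtain a $q$-query policy $\tilde\sigma$ that never queries $A_j$, has risk at most $\operatorname{risk}(\sigma)+a$, and is $(M',\delta')$-predictable with
$$M'=M/\eta,\qquad\delta'=\delta+\eta+a.$$

From now on, $T$, $Q$ and $R$ refer to $\tilde\sigma$ and its real queries. Put $W=X_{A_j}$. Then **$W$ and $T$ are independent given $Z$**. Call a step *outside* if it queries a feature not in $A$, and *inside* otherwise. Dummy steps are inside.

**Step 2: generate the outside features from that layer.** For $i\notin A$, let $G_i$ be the law of $X_i$ given $W$.

For $i\notin S$, conditional independence gives
$$I(Z;X_i\mid X_S)=\operatorname{Ent}(X_i\mid X_S)-\operatorname{Ent}(X_i\mid Z),$$
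which is nonincreasing in $S$. A feature $i\notin A$ was available at all $N$ greedy steps of layer $j$. The gains of those steps sum to at most $H$. Therefore
$$\mathbb E\,h^2\big(p_i(\cdot\mid Z),G_i\big)\le I(Z;X_i\mid W)\le H/N.\tag{1}$$

Let $\tau$ be the first $t$ with $R_t>\Lambda$, with $\tau=\infty$ if there is none. Fix the seed and a prefix $u$ of $t-1$ answers. These determine the next query. Let $Q(u)$ be the probability that the forecaster assigns to $u$. The event $\tau\ge t$ implies $R_{t-1}\le\Lambda$, so
$$\Pr(T_{t-1}=u,\ \tau\ge t\mid Z,W)\le\Lambda Q(u).$$
The right side does not involve $(Z,W)$, and $\sum_uQ(u)=1$. Summing over $u$ and $t$ and using (1), we get
$$\mathbb E\sum_{t\le\tau,\ t\text{ outside}}h^2\big(p_{i_t}(\cdot\mid Z),G_{i_t}\big)\le s:=\Lambda qH/N.\tag{2}$$

Given $(Z,W)$ and the seed, define a *hybrid process*. It draws outside answers from $G_{i_t}$ while $t\le\tau$, and all other answers from $p_{i_t}(\cdot\mid Z)$. By Lemma 1, (2) and Jensen's inequality, the true and hybrid laws of $(Z,W,T)$ are within $4\sqrt s$ in total variation.

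**Step 3: proof of (a).** Run $\tilde\sigma$ with acquired values at inside steps and draws from $G_{i_t}$ at all outside steps. This uses only $X_A$.

This simulation and the hybrid give equal probability to every path with $\tau=\infty$. Since $\Lambda\ge M'$, the true probability of $\tau<\infty$ is at most $\delta'$. The simulation is therefore within $4\sqrt s+\delta'$ of the true process. Its excess risk over $\sigma$ is at most $a+4\sqrt s+\delta'\le\delta+\Delta$.

**Step 4: proof of (b).** Run $\tilde\sigma$, looking up the inside answers in $X_A$ and querying the outside ones. The risk is that of $\tilde\sigma$. As forecaster, use $B_t$, the law of the $t$-th answer given $(W,T_{t-1})$.

Below, $p_t,G_t,Q_t,B_t$ denote the probabilities that these laws assign to the realized $t$-th answer. Put
$$\Psi_t=\prod_{v\le t}Q_v/B_v,\qquad\kappa=(L+1)/\eta.$$
Consider the following events, each required for all $t$.

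- **(E1)** $R_t\le M'$.
- **(E2)** $\prod_{v\le\min(t,\tau),\ v\text{ outside}}p_v/G_v\le2$.
- **(E3)** $\prod_{v\le t,\ v\text{ outside}}G_v/B_v\le1/\eta$.
- **(E4)** $\prod_{\tau<v\le t,\ v\text{ inside}}B_v/p_v\le1/\eta$.
- **(E5)** $\prod_{v\le t}B_v/p_v\le1/\eta$.
- **(E6)** For each $k=0,\dots,L$, after $\Psi$ first reaches a value at most $2^{-k}$, it never exceeds $\kappa2^{-k}$.

Event (E1) fails with probability at most $\delta'$.

The product in (E2) is the likelihood ratio of the true process to the hybrid. The event that it exceeds two has hybrid probability at most half its true probability. Its true probability is therefore at most twice the total variation distance, and so at most $8\sqrt s$.

Each of (E3)–(E5) fails with probability at most $\eta$ by Ville's inequality. For (E3), use the filtration $(W,T_t)$, in which $B$ is the true conditional law. For (E4) and (E5), use $(Z,W,T_t)$, in which $p$ is the true conditional law and $\tau$ is a stopping time.

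Finally, $\Psi$ is a supermartingale in the filtration $(W,T_t)$. Applying Ville's inequality from each of the $L+1$ hitting times shows that (E6) fails with probability at most $(L+1)/\kappa=\eta$.

All six events thus hold except with probability $\delta'+8\sqrt s+4\eta\le\delta+\Delta$. Assume they hold, and consider the ratio of the new forecaster,
$$R_t^+=\prod_{v\le t,\ v\text{ outside}}p_v/B_v.$$
For $t\le\tau$, events (E2) and (E3) give $R_t^+\le2/\eta$.

Now let $t>\tau$. By (E1) and (E5), $\Psi_\tau\ge\eta/M'\ge2^{-L}$. If $\Psi_\tau\le1$, apply (E6) with the $k$ satisfying $2^{-k-1}<\Psi_\tau\le2^{-k}$. Otherwise apply it with $k=0$, using $\Psi_0=1$. In both cases, $\Psi_t/\Psi_\tau\le2\kappa$. Consequently,
$$R_t^+=R_\tau^+\cdot\frac{R_t}{R_\tau}\cdot\frac{\Psi_t}{\Psi_\tau}\cdot\prod_{\substack{\tau<v\le t\\ v\text{ inside}}}\frac{B_v}{p_v}\le\frac2\eta\cdot\frac{M'}\Lambda\cdot2\kappa\cdot\frac1\eta=\frac{4(L+1)M}{\eta^4\Lambda}.$$
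This proves (b). ∎

**Iterating the lemma.** Set
$$\eta=\frac{\varepsilon}{30r},\qquad\lambda=M^{1/r},\qquad L_*=\Big\lceil\log_2\frac{2M}{\eta^3}\Big\rceil,\qquad\Lambda=\frac{4(L_*+1)\lambda}{\eta^4},$$
$$m=\lceil H/\eta^2\rceil,\qquad N=\lceil\Lambda qH/\eta^2\rceil.$$
Then $mN$ satisfies the stated bound, and $\Delta\le15\eta$.

Conditioned on any acquisition history, the remaining features form a generator. Its rate is at most $H$ on average, by the chain rule. Since $\Delta$ is concave and increasing in the rate, its average in every round is at most $15\eta$. We can therefore apply Lemma 2 at each history, with that history's rate and conditional failure probability, and then average.

Put $M_k=(2/\eta)\lambda^{r-k+1}$. Before round $k$, we maintain a competitor that is given the history and has these properties:

- It makes at most $q$ further queries.
- Its risk is at most $\operatorname{risk}(\sigma)+15(k-1)\eta$.
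- It has a forecaster whose ratio exceeds $M_k$ with probability at most $\delta+15(k-1)\eta$.

This holds for $k=1$ because $M_1\ge M$. Since $M_k\le2M/\eta$, the value of $L$ in Lemma 2 is at most $L_*$. For $k<r$, part (b) then gives
$$M^+\le\max\{2/\eta,\ M_k/\lambda\}=M_{k+1},$$
so the properties persist.

In the last round, $\Lambda\ge2\lambda/\eta^2=M_r/\eta$, so part (a) applies. It yields a prediction from the acquired features with excess risk at most $\delta+30r\eta=\delta+\varepsilon$. The posterior-optimal prediction of Algorithm 1 is at least as good. ∎

**Proof of Corollary 1.** For part 1, take $M=K$, $\delta=0$ and $H=\max\{1,\log K\}$. For part 2, take $\delta=\varepsilon/2$ and $M=e^{2(H+1)/\varepsilon}$, and apply Theorem 1 with accuracy $\varepsilon/2$. In both cases the total number of queries is at most $rmN$. ∎

**Running time.** The proof uses the greedy rule only through (1). With $K$ states and explicit tables, each gain is the mean of a quantity in $[0,\log K]$ that can be computed from one simulated instance. By Hoeffding's inequality, polynomially many samples estimate all required gains within $H/N$, except with probability $\eta$ per round. Accurate estimates add at most $2H/N$ to the right side of (1). Decreasing $\eta$ by a constant factor absorbs both errors. The running time is polynomial in the table size, $q$, $r$ and $1/\varepsilon$.

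### C.4 Proof of Theorem 2

Write $P_{z,S}$ for the law of $X_S$ given $Z=z$. For a distribution $\mu$ on the states, define
$$g(\mu)=\max_{|S|\le q}\sum_{z,w}\mu(z)\mu(w)\,h^2(P_{z,S},P_{w,S}),$$
where $S$ ranges over sets of unacquired features. The first lemma passes from sets to adaptive policies.

**Lemma 3.** Let $P_z^T$ be the transcript law of a $q$-query policy in state $z$, and put $\bar P^T=\sum_z\mu(z)P_z^T$. Then
$$\sum_z\mu(z)\,\mathrm{TV}(P_z^T,\bar P^T)\le16\sqrt{g(\mu)}.$$

*Proof.* We may fix the seed. For each $z$, let $\tau_z$ be the first time at which the prefix has $P_z^T$-probability more than twice its $\bar P^T$-probability, or $q$ if there is none. At such a prefix, $P_z^T\le2(P_z^T-\bar P^T)$. Hence $\mathrm{TV}(P_z^T,\bar P^T)$ is at most twice the distance between the laws stopped at $\tau_z$.

Define
$$a_{zw}(S)=\min\Big\{1,\sum_{i\in S}h^2\big(p_i(\cdot\mid z),p_i(\cdot\mid w)\big)\Big\}.$$
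The quantity $1-h^2$ is multiplicative over product laws, and $1-e^{-u}\ge\frac12\min\{1,u\}$. So $a_{zw}(S)\le2h^2(P_{z,S},P_{w,S})$.

Let $S_t$ be the set of the first $t$ queries. The increment $a_{zw}(S_t)-a_{zw}(S_{t-1})$ is nonnegative and determined by $T_{t-1}$. If $t\le\tau_z$, that prefix has likelihood ratio at most two. Thus
$$\mathbb E_{P_z^T}\,a_{zw}(S_{\tau_z})\le2\,\mathbb E_{\bar P^T}\,a_{zw}(S_q).$$
The average of the right side over independent $z,w\sim\mu$ is at most $4g(\mu)$.

Apply Lemma 1 to $P_z^T$ and $P_w^T$, both stopped at $\tau_z$. By convexity of total variation and Jensen's inequality, the stopped laws of $P_z^T$ and $\bar P^T$ are at average distance at most $8\sqrt{g(\mu)}$. ∎

The second lemma bounds the benefit of choosing features separately for each instance. For a positive semidefinite matrix $F$ and vectors $f=(f_z)_{z\in[K]}$, write $F(f)=\sum_{z,w}F_{zw}\langle f_z,f_w\rangle$.

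**Lemma 4.** Let $x$ be a finite-valued random variable, and let $J\subseteq[K]$ be an independent random set. Let $F_{x,J}$ be positive semidefinite and supported on $J\times J$. Suppose $\mathbb E\,F_{x,J}(f)\le\gamma$ for every $f$ in a family $\mathcal F$. Then any selection $f^x\in\mathcal F$ that depends only on $x$ satisfies
$$\mathbb E\sqrt{F_{x,J}(f^x)}\le\sqrt{\gamma\,\mathbb E|J|}.$$

*Proof.* Put $\bar F_J=\mathbb E_xF_{x,J}$ and $\ell_{x,J}=\operatorname{tr}(\bar F_J^{+}F_{x,J})$, where $+$ denotes the pseudoinverse. Almost surely, the range of $F_{x,J}$ lies in that of $\bar F_J$. The largest eigenvalue of a positive semidefinite matrix is at most its trace, so $F_{x,J}\preceq\ell_{x,J}\bar F_J$.

Moreover, $\mathbb E_x\ell_{x,J}=\operatorname{rank}\bar F_J\le|J|$, and $\mathbb E_J\bar F_J(f^x)\le\gamma$ for each $x$. Apply Cauchy–Schwarz to $\sqrt{\ell_{x,J}}\sqrt{\bar F_J(f^x)}$. ∎

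Now let $x=X_A$, and let $\mu$ be the posterior of $Z$ given $x$. By Lemma 3, the distance in Theorem 2 is at most $16\,\mathbb E\sqrt{g(\mu)}$.

**The greedy batch.** After $N$ greedy steps starting from $O$, the argument for (1) gives $I(Z;X_i\mid X_A)\le\log K/N$ for all $i\notin A$.

Take $J=[K]$ and $F_x(f)=\frac12\sum_{z,w}\mu(z)\mu(w)\|f_z-f_w\|^2$. This is the variance of $f$ under $\mu$, so it is at most the mean squared distance from any fixed vector. For $f_z=\sqrt{p_i(\cdot\mid z)}$, choose that vector to be the square root of the predictive law of $X_i$. This gives $\mathbb EF_x(f)\le I(Z;X_i\mid X_A)$.

Since $h^2$ is subadditive over product laws, $g(\mu)$ is at most $q$ times the largest of these variances. Lemma 4 gives $\mathbb E\sqrt{g(\mu)}\le\sqrt{qK\log K/N}$. This proves the last claim of the theorem.

**The logarithm-free batch.** We use a bounded potential in place of entropy. States of small posterior mass contribute less to it. We compensate by subsampling those states, which lowers the dimension in Lemma 4.

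*Step 1: construction.* Put $\Phi(A)=\mathbb E\sum_z\mu(z)^{3/2}\in[0,1]$ and $\bar P_S=\sum_z\mu(z)P_{z,S}$. Observing a further set $S$ multiplies $\mu(z)$ by $P_{z,S}/\bar P_S$. Using $u^{3/2}\ge u+\frac12u\log u$ and $\mathrm{KL}\ge2h^2$, we see that this increases $\Phi$ by at least $\frac12\mathbb E\,e_x(S)$, where
$$e_x(S)=\sum_z\mu(z)^{3/2}\Big\|\sqrt{P_{z,S}}-\sqrt{\bar P_S}\Big\|^2.$$

Fix $\Gamma\in(0,1/K]$. Starting from $A=O$, keep adding sets of at most $q$ new features with $\mathbb E\,e_x(S)>\Gamma$. At most $2/\Gamma$ sets are added. At the end,
$$\mathbb E\,e_x(S)\le\Gamma\quad\text{for every fixed }S\text{ disjoint from }A\text{ with }|S|\le q.\tag{3}$$

*Step 2: levels.* For each $x$, let $S_x$ attain $g(\mu)$, and abbreviate $P_z=P_{z,S_x}$. For a set $V$ of states, let $P_V$ be the mixture of these laws under $\mu$ conditioned on $V$. Terms involving a set of zero mass are taken to be zero.

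For $j\ge0$, put $\rho=4^{-j}$ and
$$V_j=\{z:\rho/4<\mu(z)\le\rho\},\qquad V_j'=\{z:\mu(z)\le\rho/4\}.$$
Define
$$w_j=\sum_{z,z'\in V_j}\mu(z)\mu(z')\big\|\sqrt{P_z}-\sqrt{P_{z'}}\big\|^2,\qquad d_j=\mu(V_j)\mu(V_j')\,\mathrm{TV}(P_{V_j},P_{V_j'}).$$

Let $J$ contain each state independently with probability $\rho$, and put $\nu(z)=\mu(z)\mathbf 1\{z\in J\}/\rho$. Given $x$, the variables $\nu(z)$ for $z\in V_j\cup V_j'$ are independent, lie in $[0,1]$, and have total mean at most one. Expanding powers shows that any sum of them has second moment at most $2$ and fourth moment at most $15$.

*Step 3: variation within a level.* Consider the form
$$F_{x,J}(f)=\sum_{z,z'\in V_j}\nu(z)\nu(z')\|f_z-f_{z'}\|^2$$
on the family $f_z=\sqrt{P_{z,S}}$. On $V_j$ we have $\mu(z)\le2^{j+1}\mu(z)^{3/2}$. The triangle inequality through $\sqrt{\bar P_S}$ therefore gives $\mathbb E_JF_{x,J}(f)\le8\cdot2^je_x(S)$.

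Let $F$ be the value of this form at $S=S_x$. By (3) and Lemma 4, with $\mathbb E|J|=K4^{-j}$,
$$\mathbb E\sqrt F\le\sqrt{8K\Gamma2^{-j}}.$$
Also $\mathbb E_JF=w_j$, and $F\le2\nu(V_j)^2$ gives $\mathbb EF^2\le60$. By Hölder's inequality,
$$\mathbb Ew_j=\mathbb EF\le(\mathbb E\sqrt F)^{2/3}(\mathbb EF^2)^{1/3}\le C(K\Gamma2^{-j})^{1/3}.\tag{4}$$

*Step 4: variation between levels.* Now use the scalar family $f_z=P_{z,S}(E)$, where $E$ is any event for $X_S$. Define
$$D(f)=\sum_{z\in V_j,\ z'\in V_j'}\nu(z)\nu(z')(f_z-f_{z'}).$$
Then $D(f)^2$ is a positive semidefinite form supported on $J$.

Put $c_z=f_z-\bar P_S(E)$. We have $\sum_z\mu(z)c_z=0$ and $\sum_z\mu(z)^{3/2}c_z^2\le e_x(S)$. Write
$$D(f)=\nu(V_j')\,\xi-\nu(V_j)\,\xi',\qquad\xi=\sum_{z\in V_j}\nu(z)c_z,\qquad\xi'=\sum_{z\in V_j'}\nu(z)c_z.$$
The two factors in each product are independ given $x$, so $\mathbb E_JD(f)^2\le4\,\mathbb E_J(\xi^2+\xi'^2)$.

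The means are $\mathbb E_J\xi=\sum_{z\in V_j}\mu(z)c_z$ and $\mathbb E_J\xi'=-\sum_{z\notin V_j'}\mu(z)c_z$. Both sums involve only states with $\mu(z)>\rho/4$. By Cauchy–Schwarz, the square of each is at most $2^{j+1}e_x(S)$. The two variances sum to at most
$$\sum_{z:\,\mu(z)\le\rho}\mu(z)^2c_z^2/\rho\le2^je_x(S).$$
Thus $\mathbb E_JD(f)^2\le20\cdot2^je_x(S)$.

For each $x$, select $S_x$ and an event attaining the total variation distance in $d_j$. This selection has $\mathbb E_JD(f^x)=d_j$. By (3) and Lemma 4,
$$\mathbb Ed_j\le\mathbb E|D(f^x)|\le\sqrt{20K\Gamma2^{-j}}.\tag{5}$$

*Step 5: summing over levels.* Draw $z\sim\mu$. If $z\in V_k$, pass from the full mixture $P_{[K]}$ through $P_{V_0'},\dots,P_{V_{k-1}'}$ to $P_{V_k}$, and finally to $P_z$.

Put $u=\mu(V_j)$ and $u'=\mu(V_j')$. The expected total variation distance travelled at the split between $V_j$ and $V_j'$ is
$$\frac{2uu'}{u+u'}\,\mathrm{TV}(P_{V_j},P_{V_j'})\le\sqrt{d_j}.$$
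By convexity and Cauchy–Schwarz, the final move contributes
$$\sum_{z\in V_j}\mu(z)\,\mathrm{TV}(P_z,P_{V_j})\le\frac1u\sum_{z,z'\in V_j}\mu(z)\mu(z')\,\mathrm{TV}(P_z,P_{z'})\le\sqrt{w_j}.$$
Since $h^2\le\mathrm{TV}$, the triangle inequality yields
$$g(\mu)\le2\sum_z\mu(z)\,\mathrm{TV}(P_z,P_{[K]})\le2\sum_{j\ge0}\big(\sqrt{d_j}+\sqrt{w_j}\big).$$

The bounds (4) and (5) decay geometrically in $j$. As $K\Gamma\le1$, Jensen's inequality gives $\mathbb Eg(\mu)\le C(K\Gamma)^{1/6}$. Choose $\Gamma$ to be a sufficiently small constant multiple of $\varepsilon^{12}/K$. Then $16\,\mathbb E\sqrt{g(\mu)}\le\varepsilon$ and $|U|\le2q/\Gamma\le CKq/\varepsilon^{12}$. ∎

### C.5 Proof of Theorem 3

Let $Z=(z_1,\dots,z_{r+1})$ be uniform on $[b]^r\times[2]$, with label $z_{r+1}$. Put $\theta=10(r+1)/q$.

For every word $v\in[b]^d$ with $0\le d\le r$, create $q$ features of *depth* $d$. If $v=(z_1,\dots,z_d)$, each of them shows $z_{d+1}$ when an independent coin of bias $\theta$ succeeds. In all other cases it shows $\bot$.

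**The sequential policy.** Start at the empty word. Query its features until a symbol appears, append that symbol, and continue in the same way. Reaching the label takes a sum of $r+1$ geometric waiting times, with mean $(r+1)/\theta=q/10$. By Markov's inequality, $q$ queries suffice with probability at least $0.9$.

**Batch policies.** Take an $r$-batch policy with at most $N$ queries in total. Consider a fictitious run in which, during round $k$, every query of depth at least $k$ is answered by $\bot$. All other queries are answered truthfully.

In this run, the queries of round $k$ are independent of $z_k$ and of all coins at depth at least $k$. A query of depth at least $k$ has a true value other than $\bot$ only if the $k$-th letter of its word equals $z_k$ and its coin succeeds. This has probability $\theta/b$. By a union bound, the real and fictitious runs differ with probability at most $N\theta/b$.

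The fictitious prediction is independent of the label. The real error is therefore at least $\frac12-N\theta/b$, which is at least $0.3$ when $N\le bq/(50(r+1))$.

**The rate version.** Use this generator with probability $\alpha$. Otherwise use one extra state, in which every feature is $\bot$ and the label is a fair coin. Every policy has error $1/2$ in the extra state, so the gap is at least $\alpha/5$. The rate is at most the entropy of $Z$, which is at most $\log2+\alpha\log(2b^r)$. ∎
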